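\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Testing Serial Independence of Object-Valued Time Series:\\ A Short Proof of the Null Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jiang, Gao and Shao on the null limit of sample auto-distance covariances and of their generalized spectral process. The statistic is treated as a bilinear form in two kernels. One elementary inequality, valid for every sample size and every lag, reduces the problem to finitely many lags and to kernels of rank one, for which the statistic is asymptotically a centered square of a sample covariance. No Hoeffding decomposition, Mercer expansion or theory of dependent U-statistics is needed. The proof works in every separable metric space and uses two moments in place of four. A separate refinement shows that one moment is enough.
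\end{abstract}

\section{Introduction}
Time series of curves, distributions, networks or covariance matrices can be treated together as sequences of random objects in a metric space. A first question about such a sequence is whether it has any serial dependence. \cite{JGS} answered it with a test that uses only pairwise distances and combines all lags without a tuning parameter. Their main result is the weak convergence of a generalized spectral process under the i.i.d.\ hypothesis (their Theorem 3.2), which rests on the joint limit at fixed lags (their Theorem 3.1). This paper gives a simpler proof of both statements.

The test descends from the generalized spectrum of \cite{Hong} and from the distance covariance of \cite{SRB}, which \cite{Lyons} carried over to metric spaces. For Euclidean time series, see \cite{Zhou}, \cite{FP} and \cite{DMMW}. In metric spaces, \cite{Edelmann} gives the null limit for i.i.d.\ pairs under first moments and negative type. For dependent pairs, the V-statistic version is studied by \cite{Kroll}, and by \cite{DFG} through a central limit theorem in Hilbert space. These three works concern a single statistic, whereas the spectral process also requires control of all lags up to $n-4$.

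The difficulty is that the pairs $(X_t,X_{t-k})$ overlap, so they are dependent even under the null. \cite{JGS} write the statistic as a U-statistic of order four and compute its Hoeffding projections. They show that the third and fourth order components are negligible, using the constrained U-statistics of \cite{Janson21}, and they expand the second order component by a Mercer theorem for noncompact spaces. \cite{LXZ} take the same Hoeffding route for a kernel version of the statistic at fixed lags.

Our observation is that the remainder terms need only be shown to be \emph{bounded}. This follows from H\"older's inequality, for which the overlap is irrelevant. Since the statistic is bilinear in its two kernels, a bound is a continuity statement. Negligibility can therefore be checked on kernels of rank one, where every sum factorizes. The bound is also uniform in the lag, so it controls the tail of the spectral process as well.

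Our notation is as follows. For a random variable, $\|\cdot\|_s$ is its $L_s$ norm. For a kernel $f(x,y)$, it is the norm in $L_s(\nu\otimes\nu)$, where $\nu$ is the marginal law of the data. We put $(u\otimes v)(x,y)=u(x)v(y)$. The norm of $L_2[0,\pi]$ is $\|\cdot\|$, and $\Rightarrow$ stands for weak convergence in that space.

Section \ref{Sec:pre} recalls the definitions and three textbook facts. Section \ref{Sec:test} states the theorems, and Section \ref{Sec:con} concludes. The proof occupies Appendices \ref{Sec:lemma} and \ref{Sec:proof}. Appendix \ref{Sec:first} contains the refinement to one moment, which is not needed for the original theorems.

\section{Preliminaries}\label{Sec:pre}
\subsection{Auto-distance covariance in metric space}
Throughout, $(\Omega,d)$ is a separable metric space and $r(x)=d(\omega,x)$ for a fixed $\omega\in\Omega$. Write $M_s(\Omega)$ for the set of Borel probability measures $\nu$ with $\int r^s\dd\nu<\infty$. For $\nu\in M_1(\Omega)$, let $d^{(1)}(x)=\int d(x,y)\dd\nu(y)$, $D=\int d^{(1)}\dd\nu$ and
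\begin{equation}\label{dnu}
d_\nu(x,y)=d(x,y)-d^{(1)}(x)-d^{(1)}(y)+D .
\end{equation}
If $\{X_t\}$ is stationary with marginal $\nu$ and $\{X_t'\}$ is an independent copy, the auto-distance covariance at lag $k$ is $V(k)=\E[d_\nu(X_t,X_t')d_\nu(X_{t-k},X_{t-k}')]$.

Call a kernel $f$ \emph{degenerate} if it is symmetric and $\int f(x,y)\dd\nu(y)=0$ for $\nu$-almost all $x$. The kernel $d_\nu$ is degenerate, and for $s\geq1$,
\begin{equation}\label{moment}
\nu\in M_s(\Omega)\quad\text{implies}\quad \|d_\nu\|_{2s}<\infty .
\end{equation}
Indeed, \eqref{dnu} is unchanged when $d(x,y)$ is replaced by $d(x,y)-r(x)-r(y)$. By the triangle inequality, this function is at most $2\min\{r(x),r(y)\}\leq2\sqrt{r(x)r(y)}$ in absolute value. It therefore lies in $L_{2s}$, and so do its averages, by Jensen's inequality. This estimate is known; compare Lemmas 3.2 and 3.3 of \cite{Janson19}, who follows Lyons.

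\subsection{Three classical facts}
\begin{itemize}
\item[(F1)] \emph{Spectral theorem} \citep[Chapter VI]{RS}. A real symmetric $f\in L_2(\nu\otimes\nu)$ equals $\sum_p\mu_p\,u_p\otimes u_p$ in $L_2(\nu\otimes\nu)$. Here the $\mu_p$ are the nonzero eigenvalues of its integral operator, the $u_p$ are orthonormal eigenfunctions, and $\sum_p\mu_p^2=\|f\|_2^2$. The sum may be finite.

\item[(F2)] \emph{Central limit theorem} (\citealp[Theorem 6.4.2]{BD}, with the Cram\'er--Wold device). Let $\{Y_t\}$ be a strictly stationary $K$-dependent sequence of centered random vectors with $\E Y_tY_{t'}^\top=\mathbf 1(t=t')I$. Then $n^{-1/2}\sum_{t=1}^nY_t\to_dN(0,I)$.

\item[(F3)] \emph{Approximation} \citep[Theorem 3.2]{Bill}. In a separable normed space, suppose that $Y_n^M\to_dY^M$ for each $M$, that $Y^M\to_dY$, and that $\lim_M\limsup_n\mathbb P(\|Y_n-Y_n^M\|>\epsilon)=0$ for each $\epsilon>0$. Then $Y_n\to_dY$.
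\end{itemize}

\section{Test statistics and asymptotics}\label{Sec:test}
We work under the null hypothesis $H_0$ that $X_1,X_2,\ldots$ are i.i.d.\ with law $\nu$.

\subsection{Test statistics at fixed lags}
Let $1\leq k\leq n-4$ and $m=n-k$. Unless stated otherwise, $i$ and $j$ range over $\{k+1,\ldots,n\}$. For symmetric kernels $f$ and $g$, put
\[
a_{ij}=f(X_i,X_j),\qquad b_{ij}=g(X_{i-k},X_{j-k})\quad(i\neq j),\qquad a_{ii}=b_{ii}=0 .
\]
Write $a_{i\cdot}=\sum_ja_{ij}$ and $a_{\cdot\cdot}=\sum_ia_{i\cdot}$. The $\mathcal U$-centering of \cite{SR} is
\begin{equation}\label{ucenter}
\tilde a_{ij}=a_{ij}-\frac{a_{i\cdot}+a_{j\cdot}}{m-2}+\frac{a_{\cdot\cdot}}{(m-1)(m-2)},\qquad i\neq j,
\end{equation}
and likewise for $b$. Define the bilinear form
\[
T_{n,k}(f,g)=\frac1{m-3}\sum_{i\neq j}\tilde a_{ij}\tilde b_{ij}.
\]
The estimator of $V(k)$ in \cite{JGS} is $V_n(k)=T_{n,k}(d,d)/(n-k)$.

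\begin{thm}\label{thm_fix}
Assume $H_0$ and $\nu\in M_1(\Omega)$. For every fixed $K\geq1$, as $n\to\infty$,
\[
\{(n-k)V_n(k)\}_{k=1}^K\to_d\{\xi_k\}_{k=1}^K,\qquad \xi_k=\sum_\ell\lambda_\ell\{[G_\ell^{(k)}]^2-1\}.
\]
The $G_\ell^{(k)}$, $k,\ell\geq1$, are i.i.d.\ standard normal. The $\lambda_\ell$ are the nonzero eigenvalues, with multiplicity, of the problem
\begin{equation}\label{eigen}
\lambda e(x,y)=\E[d_\nu(x,X_1)d_\nu(y,X_2)e(X_1,X_2)],\qquad e\in L_2(\nu\otimes\nu).
\end{equation}
\end{thm}

\subsection{Generalized spectral test}
With $\Psi_k(\zeta)=\sin(k\zeta)/(k\pi)$, the spectral process and the Cram\'er--von Mises statistic are
\[
S_n(\zeta)=\sum_{k=1}^{n-4}(n-k)V_n(k)\Psi_k(\zeta),\qquad \textsc{CvM}_n=\int_0^\pi S_n^2(\zeta)\dd\zeta .
\]

\begin{thm}\label{thm_spec}
Assume $H_0$ and $\nu\in M_2(\Omega)$. Then $S_n\Rightarrow S=\sum_{k=1}^\infty\xi_k\Psi_k$ in $L_2[0,\pi]$.
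\end{thm}

Since $\textsc{CvM}_n=\|S_n\|^2$, the continuous mapping theorem gives the null limit of the test statistic.

\begin{cor}\label{cor}
Under the same conditions, $\textsc{CvM}_n\to_d\int_0^\pi S^2(\zeta)\dd\zeta$.
\end{cor}

These are the conclusions of Theorems 3.1 and 3.2 and Corollary 3.1 of \cite{JGS}, where it is assumed that $\nu\in M_4(\Omega)$ and that $\Omega$ has strong negative type. With one more argument, the moment condition can be lowered to the one used to define $d_\nu$.

\begin{pro}\label{pro_first}
Theorem \ref{thm_spec} and Corollary \ref{cor} remain true for $\nu\in M_1(\Omega)$.
\end{pro}

\begin{rem}
Several ingredients of the proof are borrowed. Spectral truncation is the classical approach to degenerate U-statistics \citep[Section 5.5.2]{Serfling}. Passing from product kernels to general ones by continuity goes back, for i.i.d.\ data, to \cite{RV} and \cite{DM}. From \cite{JGS} we keep the truncation in the lag, and the use of the earliest and latest time index to obtain orthogonality (their Lemma B.3). What we add is Lemma \ref{lem_bound}, which allows the whole $\mathcal U$-centered statistic to be truncated before any leading term is identified. Their projection formulas, Mercer expansion and estimates of the higher order components (Lemmas B.1, B.2, B.4 and B.5) are then not needed, nor are fourth moments of eigenfunctions.
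\end{rem}

\section{Conclusion}\label{Sec:con}
The null limit of the generalized spectral test follows from a uniform bound on a bilinear form and a computation in rank one. Negative type plays no part in this limit, although it matters for power, since strong negative type makes $V(k)=0$ equivalent to independence at lag $k$. We have not revisited the results of \cite{JGS} on alternatives and on the wild bootstrap. It would be interesting to see whether the same continuity argument shortens the bootstrap theory.

\appendix
\section{Auxiliary Lemmas}\label{Sec:lemma}
The first lemma is known algebra \citep{SR,HS}.

\begin{lem}\label{lem_alg}
We have $(n-k)V_n(k)=T_{n,k}(d_\nu,d_\nu)$, and for all symmetric $f,g$,
\begin{equation}\label{three}
(m-3)\,T_{n,k}(f,g)=\sum_{i\neq j}a_{ij}b_{ij}-\frac2{m-2}\sum_ia_{i\cdot}b_{i\cdot}+\frac{a_{\cdot\cdot}b_{\cdot\cdot}}{(m-1)(m-2)} .
\end{equation}
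\end{lem}

\begin{proof}
If $a_{ij}=\alpha_i+\alpha_j$ for $i\neq j$, then $a_{i\cdot}=(m-2)\alpha_i+\sum_j\alpha_j$ and $a_{\cdot\cdot}=2(m-1)\sum_j\alpha_j$, so $\tilde a=0$. The arrays of $d-d_\nu$ have this form, which proves the first claim. For any $a$, summing \eqref{ucenter} over $j\neq i$ gives zero. Hence $\sum_{i\neq j}\tilde a_{ij}\tilde b_{ij}=\sum_{i\neq j}\tilde a_{ij}b_{ij}$, and inserting \eqref{ucenter} gives \eqref{three}.
\end{proof}

We shall use the following case of Fubini's theorem.
\begin{itemize}
\item[$(*)$] An integrable product has mean zero if some $X_t$ enters only one factor, and that factor integrates to zero in $X_t$.
\end{itemize}

\begin{lem}\label{lem_bound}
Let $s\in\{1,2\}$ and let $f,g\in L_{2s}(\nu\otimes\nu)$ be degenerate. Under $H_0$, for all $1\leq k\leq n-4$,
\[
\|T_{n,k}(f,g)\|_s\leq70\,\|f\|_{2s}\|g\|_{2s}.
\]
\end{lem}

\begin{proof}
By scaling, assume $\|f\|_{2s}=\|g\|_{2s}=1$.

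(i) \emph{Row sums.} Given $X_i$, the sum $a_{i\cdot}$ has $m-1$ centered i.i.d.\ terms. A sum of $N$ independent copies of a centered variable $\eta$ has second moment $N\E\eta^2$ and fourth moment at most $3N^2\E\eta^4$. Thus $\|a_{i\cdot}\|_{2s}^2\leq2m$, and the same holds for $b_{j\cdot}$. H\"older's inequality gives $\|a_{i\cdot}b_{j\cdot}\|_s\leq2m$ for all $i,j$, so
\[
\Big\|\sum_ia_{i\cdot}b_{i\cdot}\Big\|_s\leq2m^2,\qquad\|a_{\cdot\cdot}b_{\cdot\cdot}\|_s\leq2m^3 .
\]

(ii) \emph{The first sum.} Write $\sum_{i<j}a_{ij}b_{ij}=Q_k+R_k$, where $R_k$ collects the terms with $j=i+k$. There are at most $m$ of these, so $\|R_k\|_s\leq m$ by H\"older's inequality.

In each term of $Q_k$ the times $i,j,i-k,j-k$ are distinct, so the term has $L_2$ norm $\|f\|_2\|g\|_2\leq1$. Different terms are orthogonal by $(*)$. Indeed, in the product $a_{ij}b_{ij}a_{i'j'}b_{i'j'}$, the variable $X_j$ enters only $a_{ij}$ if $j>j'$, and $X_{i-k}$ enters only $b_{ij}$ if $i<i'$; the other cases are symmetric. Hence $\|Q_k\|_s\leq\|Q_k\|_2\leq m$.

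By \eqref{three},
\[
\|T_{n,k}(f,g)\|_s\leq\frac m{m-3}\Big\{4+\frac{4m}{m-2}+\frac{2m^2}{(m-1)(m-2)}\Big\}.
\]
The right side decreases in $m$ and is less than $70$ at $m=4$.
\end{proof}

\begin{lem}\label{lem_one}
Let $u,v\in L_2(\nu)$ have mean zero and variance one. Under $H_0$, for fixed $k$ and $n\to\infty$,
\[
T_{n,k}(u\otimes u,v\otimes v)=\Big\{m^{-1/2}\sum_iu(X_i)v(X_{i-k})\Big\}^2-1+o_p(1).
\]
\end{lem}

\begin{proof}
Put $\alpha_i=u(X_i)$, $\beta_i=v(X_{i-k})$ and $w_i=\alpha_i\beta_i$, with sums $A$, $B$ and $W$. Each of the three sequences is orthonormal by $(*)$, so $A$, $B$ and $W$ are $O_p(m^{1/2})$. Since $a_{i\cdot}=\alpha_i(A-\alpha_i)$ and $b_{i\cdot}=\beta_i(B-\beta_i)$,
\begin{align*}
\textstyle\sum_{i\neq j}a_{ij}b_{ij}&=\textstyle W^2-\sum_iw_i^2,\\
\textstyle\sum_ia_{i\cdot}b_{i\cdot}&=\textstyle ABW-A\sum_iw_i\beta_i-B\sum_iw_i\alpha_i+\sum_iw_i^2,\\
a_{\cdot\cdot}b_{\cdot\cdot}&=\textstyle\big(A^2-\sum_i\alpha_i^2\big)\big(B^2-\sum_i\beta_i^2\big).
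\end{align*}
As $\alpha_i$ and $\beta_i$ are independent, every sum over $i$ on the right has $L_1$ norm at most $m$. The second line is therefore $O_p(m^{3/2})$ and the third is $O_p(m^2)$. Also $m^{-1}\sum_iw_i^2\to_p1$, by the i.i.d.\ law of large numbers along each residue class modulo $k+1$. Substitute into \eqref{three}.
\end{proof}

\section{Technical Proofs}\label{Sec:proof}
\noindent\textbf{Proof of Theorem \ref{thm_fix}}

(i) \emph{The limit.} By \eqref{moment} and (F1), $d_\nu=\sum_p\mu_p\,u_p\otimes u_p$ in $L_2$. Degeneracy of $d_\nu$ gives $\int u_p\dd\nu=0$. The operator in \eqref{eigen} is the tensor square of the operator with kernel $d_\nu$, so its nonzero eigenvalues are the products $\mu_p\mu_q$. After relabeling the normal variables,
\[
\xi_k=\sum_{p,q}\mu_p\mu_q\{[G_{pq}^{(k)}]^2-1\}.
\]
This orthogonal series converges in $L_2$, with $\E\xi_k^2=2\|d_\nu\|_2^4$. Let $\xi_k^M$ be its partial sum over $p,q\leq M$, and let $f_M=\sum_{p\leq M}\mu_p\,u_p\otimes u_p$, which is degenerate.

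(ii) \emph{Finite rank.} The variables $u_p(X_t)u_q(X_{t-k})$, indexed by $(t,k,p,q)$, are centered and orthonormal. For different $t$ this follows from $(*)$. For equal $t$, the inner product factors as
\[
\E[u_p(X_t)u_{p'}(X_t)]\;\E[u_q(X_{t-k})u_{q'}(X_{t-k'})]=\mathbf 1(p=p',\,q=q',\,k=k').
\]
So (F2) applies to the $K$-dependent vectors $Y_t=\{u_p(X_t)u_q(X_{t-k})\}_{p,q\leq M,\,k\leq K}$, $t>K$. The finitely many terms with $t\leq K$ do not affect the limit. By bilinearity and Lemma \ref{lem_one}, jointly in $k\leq K$,
\[
T_{n,k}(f_M,f_M)=\sum_{p,q\leq M}\mu_p\mu_q\,T_{n,k}(u_p\otimes u_p,u_q\otimes u_q)\to_d\xi_k^M .
\]

(iii) \emph{Approximation.} By Lemma \ref{lem_alg} and bilinearity,
\[
(n-k)V_n(k)-T_{n,k}(f_M,f_M)=T_{n,k}(d_\nu-f_M,d_\nu)+T_{n,k}(f_M,d_\nu-f_M).
\]
Lemma \ref{lem_bound} with $s=1$ bounds the $L_1$ norm of the right side by $140\|d_\nu\|_2\|d_\nu-f_M\|_2$. This does not depend on $n$ and tends to zero as $M\to\infty$. Markov's inequality and (F3) finish the proof.\qed

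\bigskip
\noindent\textbf{Proof of Theorem \ref{thm_spec}}

The $\Psi_k$ are orthogonal with $\|\Psi_k\|^2=1/(2\pi k^2)$. Since $\E\sum_k\xi_k^2/k^2<\infty$, the series $S$ converges in $L_2[0,\pi]$ almost surely. Let $S_n^K$ and $S^K$ be the sums of the first $K$ terms of $S_n$ and $S$. Then $S^K\Rightarrow S$. Also $S_n^K\Rightarrow S^K$ by Theorem \ref{thm_fix}, because $y\mapsto\sum_{k\leq K}y_k\Psi_k$ is continuous on $\mathbb R^K$. Finally, $\|d_\nu\|_4<\infty$ by \eqref{moment}, and Lemma \ref{lem_bound} with $s=2$ gives
\begin{equation}\label{tail}
\E\|S_n-S_n^K\|^2=\sum_{k=K+1}^{n-4}\frac{\|T_{n,k}(d_\nu,d_\nu)\|_2^2}{2\pi k^2}\leq\frac{70^2\|d_\nu\|_4^4}{2\pi K}.
\end{equation}
Apply (F3).\qed

\section{Refinement to One Moment}\label{Sec:first}
\noindent\textbf{Proof of Proposition \ref{pro_first}}

The second moment was used only in \eqref{tail}. Take $f=g=d_\nu$, write $T_k=T_{n,k}(d_\nu,d_\nu)$, and let $C$ denote constants that depend only on $\|d_\nu\|_2$. For a finite family $y=(y_k)$, define the seminorm $|y|_K=(\sum_{k>K}y_k^2/k^2)^{1/2}$. Since $\|S_n-S_n^K\|=(2\pi)^{-1/2}|T|_K$, it suffices to show that $\E|T|_K\leq CK^{-1/2}$. Jensen's inequality gives, for any random family $Y$,
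\begin{equation}\label{jensen}
\E|Y|_K\leq K^{-1/2}\max_k\|Y_k\|_2 .
\end{equation}
The proof of Lemma \ref{lem_bound} shows that $\|Q_k\|_2\leq Cm$, using only $\|d_\nu\|_2$. We treat two ranges of lags separately.

(i) \emph{Lags $k\geq n/2$.} The arrays $a$ and $b$ involve disjoint sets of observations. Hence $R_k=0$ and $\|a_{i\cdot}b_{j\cdot}\|_2=\|a_{i\cdot}\|_2\|b_{j\cdot}\|_2\leq Cm$. By \eqref{three}, $\|T_k\|_2\leq C$, and \eqref{jensen} applies.

(ii) \emph{Lags $k<n/2$.} For $1\leq i\leq n$, let $H_i$ be the maximum of $|\sum_{j\in J\setminus\{i\}}d_\nu(X_i,X_j)|$ over all initial and final segments $J$ of $\{1,\ldots,n\}$. Doob's $L_2$ inequality, applied in both directions given $X_i$, yields $\E H_i^2\leq8n\|d_\nu\|_2^2$. So $\Gamma=n^{-2}\sum_{i=1}^nH_i^2$ satisfies $\E\Gamma\leq C$. We have $|a_{i\cdot}|\leq H_i$, $|b_{i\cdot}|\leq H_{i-k}$ and $m-3\geq m/4>n/8$. Thus \eqref{three} and the Cauchy--Schwarz inequality give
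\[
|T_k|\leq C\big(\Gamma+|Q_k|/n+|R_k|/n\big).
\]
The first term does not depend on $k$, so it contributes at most $CK^{-1/2}$ to $\E|T|_K$. So does the second, by \eqref{jensen}.

For the third, write $R_k=\sum_{i=1}^nY_k^{(i)}$, where $Y_k^{(i)}=d_\nu(X_i,X_{i+k})d_\nu(X_{i-k},X_i)$ if $k<i\leq n-k$, and $Y_k^{(i)}=0$ otherwise. Given $X_i$, the two factors are independent, each with second moment $h(X_i)$, where $h(x)=\int d_\nu^2(x,y)\dd\nu(y)$. Applying \eqref{jensen} conditionally on $X_i$ gives
\[
\E|Y^{(i)}|_K\leq K^{-1/2}\,\E h(X_i)=K^{-1/2}\|d_\nu\|_2^2 .
\]
The triangle inequality for $|\cdot|_K$ now yields $\E|R|_K/n\leq CK^{-1/2}$.\qed

\end{document}
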